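# Heat exchanger networks with on/off actuators: Existence of (optimal) bang-bang solutions with a uniform switching bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $n$ heat exchangers with constant heat capacities and conductivities, whose entropy inputs range independently over compact, possibly nonconvex, sets. We prove that every reachable state can be reached in the same time by a bang-bang control with at most $N(n)$ switchings. The bound does not depend on the horizon, the states, the material constants or the control sets. Hence energy-optimal controls exist for every closed reachable target, whereas entropy and tracking costs may fail to attain their infimum. With one actuator $n$ switchings suffice, but in general $N(n)$ grows at least exponentially. Last, we show that an irreducible exchange matrix admits a horizon-independent bound for every control box only if it is reciprocal.

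**Mathematics subject classifications.** 34C10, 49J15, 49J30, 80M50, 93B03

## 1. Introduction

Irreversible port-Hamiltonian systems [10] build both laws of thermodynamics into the state equation, and heat exchanger networks are a basic example. Their optimal control with respect to energy, entropy and exergy was studied in [8]. Esterhuizen, Maschke, Preuster, Schaller and Worthmann [3] proved global existence of trajectories and deduced existence of optimal controls from Filippov's theorem, assuming that the target is reachable.

This use of Filippov's theorem needs a convex control set, while many heaters and coolers can only be switched on or off. We therefore ask whether on/off actuators reach everything that continuously adjustable ones reach, and how often they must switch.

For linear systems, existence without convexity is due to Neustadt [7]. If the spectrum is real, Feldbaum's theorem bounds the number of switchings in terms of the dimension [9, Ch. 3]. Heat exchanger networks are bilinear in the temperatures. Brockett [1] observed that rank-one bilinear systems can have convex reachable sets. Sussmann's nonlinear bang-bang theorem [13] gives bounds that depend on the system, the horizon and a compact set of states. For planar positive bilinear systems, [5] gives a horizon-independent bound, with controls that need not be bang-bang.

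In our setting the adjoint equation is conewise linear. For such equations, switching bounds on bounded time intervals are known [11], but infinitely many switchings can occur on unbounded ones [12]. Reciprocity of heat conduction makes our adjoint equation a gradient flow, and the recent preprints [16, 17] establish non-oscillation of gradient trajectories for analytic and definable potentials. Theorem 3.2 below is a statement of that kind, with a count that is uniform over all trajectories and coefficients. We prove it directly, and make no claim about whether it can also be extracted from those works.

Our main contribution is Theorem 3.1, a nonlinear Feldbaum theorem for networks with arbitrary topology and any number of independent actuators. Theorem 4.1 deduces existence of energy-optimal controls without convexity and shows that this fails for the other cost terms of [3]. Theorem 6.3 shows that reciprocity cannot be dropped.

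**Outline.** Section 2 introduces the model. Sections 3 and 4 treat bang-bang and optimal solutions. Section 5 proves the bound for the adjoint equation. Section 6 examines how many switchings are needed, and Section 7 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $e_i$ for the unit vectors. A matrix is *Metzler* if its off-diagonal entries are nonnegative. A *box* is a product of compact intervals, which may be points.

## 2. Networks of heat exchangers

Compartment $i$ has entropy $x_i$, heat capacity $c_i>0$ and temperature $z_i=T_{\rm ref}e^{x_i/c_i}$. With conductivities $\Lambda_{ij}=\Lambda_{ji}\ge0$, the model of [3, Sec. 5] reads
$$\dot x_i=\sum_j\Lambda_{ij}\frac{z_j-z_i}{z_i}+u_i,\qquad u(t)\in\mathbb U=\mathbb U_1\times\dots\times\mathbb U_n. \tag{2.1}$$
Each $\mathbb U_i\subset\mathbb R$ is nonempty and compact. A compartment is *passive* if $\mathbb U_i=\{0\}$. The energy $H=\sum c_iz_i$ and the entropy $S=\sum x_i$ satisfy
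$$\dot H=z^\top u,\qquad \dot S=\varsigma+\sum_iu_i,\qquad \varsigma=\sum_{i<j}\Lambda_{ij}\frac{(z_i-z_j)^2}{z_iz_j}. \tag{2.2}$$

**Definition 2.1.** A control is *bang-bang with at most $N$ switchings* if it is piecewise constant with at most $N+1$ pieces and its values are vertices of $\operatorname{conv}\mathbb U$. These vertices belong to $\mathbb U$.

With $v_i=u_i/c_i$, the system with convexified control set becomes
$$\dot z=(A+\operatorname{diag}v)z,\qquad v(t)\in\mathbb B,\qquad z(0)=z_0\in\mathbb R^n_{>0}, \tag{2.3}$$
where $\mathbb B$ is a box and $A$ is Metzler. Moreover, $A$ is *reciprocal*: there are $c_i>0$ with $c_iA_{ij}=c_jA_{ji}$ for all $i,j$.

A *schedule* is a piecewise constant choice $\mathcal B(t)=\prod_i[\underline v_i(t),\overline v_i(t)]$, $t\in[0,T]$, of faces of $\mathbb B$. Let $\mathcal R(\mathcal B)$ be the set of states $z(T)$ obtained from measurable controls $v(t)\in\mathcal B(t)$. The next result adapts the convexity observation of [1].

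**Proposition 2.2.** *Let $A$ be Metzler. Then $\mathcal R(\mathcal B)$ is a compact convex subset of $\mathbb R^n_{>0}$. Given $\eta\in\mathbb R^n$, let $p$ solve*
$$-\dot p=A^\top p+\sum_i\max(\underline v_ip_i,\overline v_ip_i)\,e_i,\qquad p(T)=\eta. \tag{2.4}$$
*A control maximizes $\eta^\top z(T)$ if and only if, almost everywhere, $v_i=\overline v_i$ where $p_i>0$ and $v_i=\underline v_i$ where $p_i<0$.*

*Proof.* The trajectories are uniformly Lipschitz and uniformly positive. They are exactly the positive solutions, starting at $z_0$, of the linear inequalities $\underline v_iz_i\le(\dot z-Az)_i\le\overline v_iz_i$. In integrated form these are preserved by uniform limits, so the trajectories form a compact convex set. The last claim follows from
$$\frac{d}{dt}\,p^\top z=\sum_iz_i\big(v_ip_i-\max(\underline v_ip_i,\overline v_ip_i)\big)\le0.\qquad\square$$

## 3. Heat exchanger networks: Existence of bang-bang solutions

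**Theorem 3.1 (Uniform bang-bang principle).** *For each $n$ there is $N(n)<\infty$ with the following property. In every network (2.1), and for all $x_0$ and $T>0$, every state reachable at time $T$ by a measurable control in $\operatorname{conv}\mathbb U$ is reachable at time $T$ by a bang-bang control with at most $N(n)$ switchings. The same holds for (2.3) with any reciprocal Metzler matrix and any box.*

The proof places the target in successively smaller faces of reachable sets. Each face is described by the signs of an adjoint solution. These signs are controlled by the following result, proved in Section 5.

**Theorem 3.2.** *For each $n$ there is $\nu(n)<\infty$ with the following property. Let $M\in\mathbb R^{n\times n}$ be symmetric, let $\beta\in\mathbb R^n$, and let $p$ solve*
$$\dot p=Mp+\sum_i\beta_i|p_i|e_i=\nabla\Phi(p),\qquad \Phi(p)=\tfrac12p^\top Mp+\tfrac12\sum_i\beta_ip_i|p_i|. \tag{3.1}$$
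*Then $\mathbb R$ splits into at most $\nu(n)$ intervals on whose interiors every $\operatorname{sign}p_i\in\{-1,0,1\}$ is constant.*

*Proof of Theorem 3.1.* Replacing $z_i$ by $\sqrt{c_i}\,z_i$ makes $A$ symmetric. On each piece of a schedule, (2.4) then has the form (3.1).

Let $z^\star\in\mathcal R(\mathcal B)$, where $\mathcal B$ has $k$ pieces and $\dim\mathcal R(\mathcal B)\ge1$. We use the standard device of an initial bang arc, cf. [5]. Let $\mathcal B_\tau$ equal $\{\underline v(t)\}$ before time $\tau$ and $\mathcal B(t)$ afterwards. The sets $\mathcal R(\mathcal B_\tau)$ decrease continuously, in the Hausdorff metric, to a point. Let $\tau^\star$ be the largest $\tau$ with $z^\star\in\mathcal R(\mathcal B_\tau)$.

There is a unit vector $\eta$, parallel to the affine hull of $\mathcal R(\mathcal B)$, such that $z^\star$ maximizes $\eta^\top z$ over $\mathcal R(\mathcal B_{\tau^\star})$. This is trivial if $\tau^\star=T$. Otherwise, separate $z^\star$ from $\mathcal R(\mathcal B_\tau)$ within that affine hull and let $\tau\downarrow\tau^\star$.

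By Proposition 2.2 and Theorem 3.2, the set of maximizers is $\mathcal R(\mathcal B')$ for a schedule $\mathcal B'$ with at most $(k+1)\nu(n)$ pieces. It contains $z^\star$ and has smaller dimension than $\mathcal R(\mathcal B)$.

Starting from $\mathcal B\equiv\mathbb B$, at most $n$ steps give a schedule with reachable set $\{z^\star\}$. Its lower vertex is the required control, and $N(n)=(2\nu(n))^n$ suffices. $\square$

## 4. Heat exchanger networks: Existence of optimal solutions

For weights $\alpha_i\ge0$ and $T_0>0$, the problem $(\mathrm{OCP}_T)$ of [3] is to minimize
$$\int_0^T\Big(\alpha_1z^\top u-\alpha_2T_0\sum_iu_i+\alpha_3|\mathsf Cx-y^{\rm ref}|^2\Big)dt$$
subject to (2.1), $x(0)=x_0$ and $x(T)\in\mathbb X_T$.

**Theorem 4.1.**

*(a) Let $\alpha_2=\alpha_3=0$. Let $\mathbb X_T$ be closed and reachable at time $T$ by a control in $\operatorname{conv}\mathbb U$. Then $(\mathrm{OCP}_T)$ has a bang-bang solution with at most $N(n)$ switchings, which also solves the convexified problem.*

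*(b) Let $\alpha_2+\alpha_3>0$. Suppose that the network is connected, has a passive compartment, and satisfies $0\in\operatorname{conv}\mathbb U\setminus\mathbb U$. Let all initial temperatures be equal, $\mathbb X_T=\{x_0\}$, $\mathsf C=I$ and $y^{\rm ref}=x_0$. Then, for every $T>0$, $(\mathrm{OCP}_T)$ has admissible pairs but no solution.*

*Proof.* (a) By (2.2), the cost is $\alpha_1(H(x(T))-H(x_0))$. Minimize it over the compact intersection of $\mathbb X_T$ with the convexified reachable set and apply Theorem 3.1.

(b) By (2.2), an admissible pair has cost $\int_0^T(\alpha_2T_0\varsigma+\alpha_3|x-x_0|^2)\,dt$. The control $u=0$ keeps the state at $x_0$, so Theorem 3.1 gives a bang-bang control returning to $x_0$ at time $T/k$. Repeating it $k$ times gives admissible trajectories that converge uniformly to $x_0$ as $k\to\infty$. Hence the infimum is zero.

Zero cost forces all temperatures to agree at all times. The passive compartment then forces them to be constant, so $u=0\notin\mathbb U$. $\square$

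**Remark 4.2.** Theorem 4.2 and Corollary 5.2 of [3] are stated for compact $\mathbb U$. Part (b) shows that they need a further hypothesis, such as convexity of $\mathbb U$.

## 5. A uniform bound for the adjoint equation

We show that $p$ is piecewise an exponential sum, with boundedly many pieces. The main step is that, for any exponential sum $\pi$, the difference $p-\pi$ has a single dominant term on each of boundedly many ranges of time scales. If $p$ had too many pieces, a suitable $\pi$ would violate this.

### 5.1. Reductions and monomials

For $\sigma\in\{\pm1\}^n$ put $M_\sigma=M+\operatorname{diag}(\sigma_i\beta_i)$. At each time choose an *active* $\sigma$, that is, one with $\sigma_ip_i\ge0$ for all $i$. Then $\Phi(p)=\frac12p^\top M_\sigma p$ and $\nabla\Phi(p)=M_\sigma p$. Let $\Sigma$ be the set of eigenvalues of all $M_\sigma$, and let $\mathcal E=\operatorname{span}\{e^{\mu t}:\mu\in\Sigma\}$.

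We use the time $s=\log t$. Primes, lengths and integrals refer to $s$. The constants $c,C>0$ depend only on $n$, and $\varepsilon>0$ is chosen small relative to them. *Bounded* means bounded in terms of $n$ and $\varepsilon$.

A *reduction* cuts a compact interval into boundedly many subintervals and discards some whose lengths are bounded. The argument then continues on each remaining subinterval. Trimming a bounded length from both ends is an example. We write $d(s)$ for the distance to the ends of the current interval. Upper bounds by $e^{-cd}$ survive later reductions.

A first reduction ensures that any $\mu,\tilde\mu\in\frac12(\Sigma+\Sigma)$ satisfy either $t|\mu-\tilde\mu|\le\varepsilon$ throughout or $t|\mu-\tilde\mu|\ge1/\varepsilon$ throughout. In the first case they lie in the same *cluster*, and in fact $t|\mu-\tilde\mu|\le\varepsilon e^{-d}$. Choose a representative $\lambda$ of each cluster.

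A *weight* is a function $\phi=\alpha t^ke^{\lambda t}$ with $\alpha>0$, $|k|\le C$ and $\lambda$ a representative. It is a *monomial* if $2k\in\mathbb Z$. Its *rate* is $g_\phi=\phi'/\phi=k+\lambda t$. Put
$$\gamma(\phi,\chi)=\max(1,t|\lambda_\phi-\lambda_\chi|).$$
This quantity satisfies the triangle inequality and is comparable to $1+|g_\phi-g_\chi|$.

Let $\mu_0,\mu_1,\dots$ be the elements of $\Sigma$ in a cluster. Take $k!$ times the divided difference of $\mu\mapsto e^{\mu t}$ at $\mu_0,\dots,\mu_k$. By the Hermite–Genocchi formula, this is $t^k$ times an average of $e^{\mu t}$ over the convex hull of the cluster. We obtain a basis $\psi_l=\phi_l(1+\delta_l)$ of $\mathcal E$ with distinct *basic monomials* $\phi_l=t^ke^{\lambda t}$. Each $\delta=\delta_l$ satisfies
$$|\delta|+|\delta'|+|\delta''|\le C\varepsilon e^{-d/2}. \tag{5.1}$$

**Lemma 5.1.** *Each of the following can be achieved by a reduction.*

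*(i) Two given monomials are ordered, say $\phi\le\chi$, and either $\phi/\chi$ is constant or $\gamma(\phi,\chi)^3\phi/\chi\le\varepsilon e^{-d/2}$.*

*(ii) A given nonzero $f=\sum f^l\psi_l\in\mathcal E$ equals $\pm\vartheta(1+\delta)$, with (5.1) and leading monomial $\vartheta=\max_l|f^l|\phi_l$. Likewise, $\sqrt{t|f|}$ equals a monomial times $1+\delta$ if $f\neq0$ is an exponential sum with exponents in $\Sigma+\Sigma$.*

*Proof.* The logarithm of a nonconstant quotient is monotone, with slope of modulus at least $\max(\frac12,c\gamma)$. After cutting where the quotient equals one, the smaller monomial divided by the larger is at most $\exp(-c\gamma-(d-1)/2)$ for $d\ge1$. Trimming gives (i). For (ii), expand in the basis, or in the analogous basis for $\Sigma+\Sigma$, and apply (i) to the terms. $\square$

**Proposition 5.2.** *Let $\pi\in\mathcal E^n$, let $\rho_0$ be a monomial, and put $\varepsilon_1=1/(40\sqrt n)$. After a reduction, on each interval either $|p-\pi|\le\rho_0$, or there are a basic monomial $\phi_l$ and a vector $w\ne0$ with*
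$$|p-\pi-\phi_lw|\le\varepsilon_1\phi_l|w|. \tag{5.2}$$

### 5.2. Proof of Theorem 3.2 from Proposition 5.2

We use a selection argument of Erdős–Szekeres type, cf. [2]. Any set of more than $4^k$ reals contains distinct $b,b_1,\dots,b_k$ with $|b_{j+1}-b|\le\frac12|b_j-b|$. To see this for a finite set, apply induction to the fullest quarter of its convex hull, and let $b_1$ be the element farthest from $b$.

Consequently, every sufficiently long real sequence has a subsequence of prescribed length and a centre $b$ such that
$$|b_j-b_{j'}|\ge\tfrac12|b_j-b|\qquad(j\ne j'). \tag{5.3}$$
If few values are distinct, take a constant subsequence.

Call a time a *break point* if $p$ agrees with no element of $\mathcal E^n$ on any neighbourhood of it. A nonzero element of $\mathcal E$ has fewer than $|\Sigma|\le n2^n$ zeros, so it suffices to bound the number of break points.

Suppose there are very many. The class (3.1) is invariant under translation and reversal of time. By the selection argument, we may therefore assume that there are many disjoint windows $J_j$ in logarithmic time, of a large fixed length, each centred at a break point. The cuts and discarded intervals of a reduction meet only boundedly many windows. Hence many windows lie in one interval with fixed clusters and basis.

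The windows are long enough that Lemma 5.1(ii) leaves some part of each. Thus $|f^l|\le2\max_{J_j}|f|/\phi_l$ for $f\in\mathcal E$. By the Hahn–Banach theorem, $f\mapsto f^l$ extends to a functional $L_{jl}$ on $C(J_j)$ with the same bound.

Apply (5.3) successively to the boundedly many sequences $j\mapsto L_{jl}(p_m)$. Let $\pi_m^l$ be their centres and put $\pi_m=\sum_l\pi_m^l\psi_l$. Since $p\not\equiv\pi$ on each of the finitely many windows, we can choose $\rho_0$ so small that $|p-\pi|\le\rho_0$ fails on each.

By Proposition 5.2, (5.2) holds on two selected windows with the same $l$ and $w$. There $|p-\pi-\psi_lw|\le2\varepsilon_1\phi_l|w|$. Let $w_m$ be a coordinate of largest modulus. For both windows,
$$|L_{jl}(p_m)-\pi_m^l-w_m|\le4\varepsilon_1|w|\le|w_m|/10.$$
This contradicts (5.3). $\square$

### 5.3. Proof of Proposition 5.2

**Step 1: Thresholds.** Put $\xi=p-\pi$. Fix an orthonormal eigenbasis of each $M_\sigma$, indexed by *modes* $i\in I_\sigma$ with eigenvalues $\mu_i$. In this proof, the subscript $i$ denotes the component along mode $i$.

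Put $\eta_i=\alpha_ie^{\mu_it}-\pi_i$. Choose the constant $\alpha_i$ so that $\eta_i$ has zero coefficient on the basis function with $k=0$ in the cluster of $\mu_i$. Set
$$f_i=\mu_it\pi_i-\pi_i'=\eta_i'-\mu_it\eta_i.$$
If $\eta_i\ne0$ has leading monomial $\vartheta_i$, our choice gives $\nu_i:=|g_{\vartheta_i}-\mu_it|\ge\frac12$. Hence
$$c\nu_i\vartheta_i\le|f_i|\le C\nu_i\vartheta_i,\qquad |f_i'/f_i-g_{\vartheta_i}|\le C. \tag{5.4}$$
For $P\subset I_\sigma$ define
$$m_{\sigma,P}=\tfrac t2\,\pi^\top M_\sigma\pi+\tfrac12\sum_{i\in P}f_i\eta_i.$$

The *primary thresholds* are $\rho_0$ and the leading monomials of all nonzero $\eta_i$ and $|m_{\sigma,P}-m_{\tilde\sigma,\tilde P}|^{1/2}$. The *thresholds* are the monomials $\vartheta/\gamma(\vartheta,e^{\lambda t})^3$, with $\vartheta$ primary and $\lambda$ a representative. They include the primary ones, and their number $Q$ is at most $C$. Apply Lemma 5.1(i) to all pairs.

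We maintain a division into *low* and *high* thresholds such that, with $\rho$ the largest low one,
$$|\xi|+\rho\le\varepsilon\vartheta\quad\text{for every high }\vartheta. \tag{5.5}$$
Initially all thresholds are low. Steps 2–5 prove the following.

*Claim. After a reduction, on each interval either (5.2) holds or $|\xi|\le\varepsilon_2\rho$, where $\varepsilon_2=(\varepsilon/2)^{Q+1}$.*

In the second case, reduce so that every quotient of thresholds stays on one side of $2/\varepsilon$. Going down from $\rho$, declare thresholds high until the first drop by a factor of at least $2/\varepsilon$. This preserves (5.5). After at most $Q$ repetitions $\rho_0$ is high, and the proposition follows.

**Step 2: A rescaled energy.** Call a weight $\phi$ *admissible* if $\vartheta/\gamma(\vartheta,\phi)^3$ is high for every high primary $\vartheta$. By Lemma 5.1(i), $\rho$ is admissible. For admissible $\phi$ put
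$$\zeta=\xi/\phi,\qquad E=\gamma(\rho,\phi)^2\rho/\phi,\qquad Z=|\zeta|+E.$$
If $\chi$ is also admissible, then
$$\begin{aligned}\big(\gamma(\vartheta,\phi)+\gamma(\phi,\chi)\big)Z&\le C\varepsilon\,\vartheta/\phi&&\text{for high primary }\vartheta,\\ \gamma(\vartheta,\phi)^2\,\vartheta/\phi&\le CE&&\text{for low }\vartheta.\end{aligned} \tag{5.6}$$
For the first line, let $\Gamma$ be the largest of $\gamma(\vartheta,\rho)$, $\gamma(\vartheta,\phi)$, $\gamma(\vartheta,\chi)$. Then (5.5) gives $(|\xi|+\rho)\Gamma^3\le\varepsilon\vartheta$, and the triangle inequality applies. The second line follows from Lemma 5.1(i).

In the manner of Weiss's monotonicity formula [15], define
$$W(\zeta,s)=\phi^{-2}\big[t\,\Phi(\pi+\phi\zeta)-\phi\,\zeta^\top\pi'\big]-\tfrac12g_\phi|\zeta|^2 .$$
Then $\zeta'=\nabla_\zeta W$. A mode is *high* if $\vartheta_i$ is high, and *low* otherwise, including when $\eta_i=0$. Let $P$ be the set of low modes of $\sigma$, and put
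$$\ell_\sigma=m_{\sigma,P}/\phi^2,\qquad a_i=\mu_it-g_\phi,\qquad b_i=f_i/\phi.$$
For the active $\sigma$ we have $\zeta_i'=a_i\zeta_i+b_i$ and
$$W=\ell_\sigma+\sum_{i\in I_\sigma}W_i,\qquad W'=|\zeta'|^2+\ell_\sigma'+\sum_{i\in I_\sigma}\partial_sW_i,$$
where $\partial_s$ is taken at fixed $\zeta$ and the $W_i$ are as follows.

For a high mode, $W_i=\frac12a_i\zeta_i^2+b_i\zeta_i$. By (5.4) and (5.6),
$$(1+|a_i|+|a_i'|+|b_i'/b_i|)Z\le C\varepsilon|b_i|.$$
Hence $|\zeta_i'|\ge|b_i|/2\ge c\vartheta_i/\phi$ and $|\partial_sW_i|\le C\varepsilon|\zeta'|^2$.

For a low mode, put $\omega_i=\eta_i/\phi$ and $y_i=\zeta_i-\omega_i$. Then
$$\begin{gathered}\zeta_i'=a_iy_i+\omega_i',\qquad W_i=\tfrac12a_iy_i^2+\omega_i'(y_i+\tfrac12\omega_i),\\ \partial_sW_i=\tfrac12a_i'y_i^2-a_iy_i\omega_i'+\omega_i''(y_i+\tfrac12\omega_i)-\tfrac12\omega_i'^2.\end{gathered} \tag{5.7}$$
Here $|\omega_i|+|\omega_i'|+|\omega_i''|\le CE$ by (5.6). The cluster dichotomy gives $|a_i'|\le C\varepsilon(1+a_i^2)$. If $a_i\neq0$, then also
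$$W_i=\frac{\zeta_i'^2-\omega_i'^2}{2a_i}+\tfrac12\omega_i\omega_i'. \tag{5.8}$$
Summing over all modes,
$$|W-\ell_\sigma|\le CZ(|\zeta'|+Z),\qquad \sum_i|\partial_sW_i|\le C\varepsilon|\zeta'|^2+CZ(|\zeta'|+Z). \tag{5.9}$$

Call $\sigma,\tilde\sigma$ *equivalent* if $\phi|\ell_\sigma-\ell_{\tilde\sigma}|^{1/2}$ vanishes or has a low leading monomial. This relation is transitive by (5.5). For equivalent indices, the difference of the levels $\ell_\sigma,\ell_{\tilde\sigma}$ and its derivative are $O(E^2)$. Choose one reference level in each class. The reference levels are strictly ordered.

Suppose that $\ell$ is a reference level nearest to $W$, and that the active $\sigma$ lies in another class. Let $\vartheta$ be the high threshold belonging to $\ell_\sigma-\ell$. By (5.9),
$$c(\vartheta/\phi)^2\le|\ell_\sigma-\ell|\le2|W-\ell_\sigma|+CE^2\le CZ(|\zeta'|+Z).$$
Now (5.6) gives $|\zeta'|\ge c\varepsilon^{-1}\gamma(\vartheta,\phi)\vartheta/\phi$. Hence $|\ell_\sigma'-\ell'|\le C\varepsilon|\zeta'|^2$ and $(W-\ell)'\ge(1-C\varepsilon)|\zeta'|^2>0$. At such a time, the last inequality also holds for the reference level of the class of $\sigma$.

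It follows that $W$ can cross the midpoint of two consecutive reference levels only upwards. After a reduction, one reference level $\ell$ is nearest throughout. Put $V=W-\ell$, so that
$$|V|\le CZ(|\zeta'|+Z). \tag{5.10}$$
Call a time *regular* if the active $\sigma$ lies in the class of $\ell$ and has only low modes, and *fast* otherwise. Let $\vartheta_*$ be the smallest high primary threshold and put $\Theta=\vartheta_*/\phi$. If there is none, there are no fast times. At fast times,
$$|\zeta'|\ge c\,\Theta\ge cZ/\varepsilon,\qquad V'\ge(1-C\varepsilon)|\zeta'|^2. \tag{5.11}$$

**Step 3: Test weights rise or fall.** The *critical weights* are $\rho$ and those $e^{\lambda t}$ that are not proportional to $\rho$. Their rates are ordered and differ by at least $\frac12$. Put $\kappa=1/100$, and let $\phi=\chi t^{\pm\kappa}$ with $\chi$ critical and admissible. Let $a_+,a_-\in[\kappa,\infty]$ be the distances from $g_\phi$ to the next critical rate above and below.

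Every mode satisfies $a_i\ge a_+-\varepsilon$ or $a_i\le-a_-+\varepsilon$. Thus (5.7)–(5.11) give, at all times,
$$Z^2+|V|\le C(|\zeta'|^2+E^2),\qquad V'\ge0.95|\zeta'|^2-CE^2.$$
At regular times, (5.8) also gives
$$\pm V\le\frac{|\zeta'|^2}{1.9\,a_\pm}+CE^2. \tag{5.12}$$
At fast times $|V|\le C|\zeta'|^2Z/\Theta$. By (5.6), inequality (5.12) then holds as well, provided the neighbouring critical weight on the corresponding side is admissible.

Suppose $g_\phi>g_\rho$, so that $(\log E)'\le-0.99a_-$. Fix $K$ large in terms of $n$. Where $V\ge KE^2$, we have $E\le C|\zeta'|$ and $V'\ge0.9|\zeta'|^2>0$. After one cut, one of two cases holds throughout.

- If $V\ge KE^2$, put $Y=\sqrt V$.
- If $V\le KE^2$, put $Y=\sqrt{2KE^2-V}$. Then $-(Y^2)'\ge0.95|\zeta'|^2+3.9Ka_-E^2$.

If $g_\phi<g_\rho$, the same argument applies with $(s,V,a_\pm)$ replaced by $(-s,-V,a_\mp)$.

In every case $Y>0$ is monotone. Call $\phi$ *rising* if $Y$ increases and *falling* otherwise. If the neighbouring critical weight above, respectively below, is admissible, then (5.12) yields
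$$(\log Y)'\ge0.8a_+\ \text{ (rising)},\qquad(\log Y)'\le-0.8a_-\ \text{ (falling)}. \tag{5.13}$$

Moreover, $|(Y^2)'|\ge c(|\zeta'|^2+Z^2)$ always holds. After trimming, this implies
$$Z(s)\le CY(s),\qquad Y(s)\le C\max_{|u-s|\le\kappa}Z(u). \tag{5.14}$$
For the first bound, integrate over a unit interval on the side where $Y$ is smaller, and use the embedding $H^1\subset L^\infty$ and $E\le Y$. For the second, (5.10) gives $|(Y^{-2})'|\ge c/Z^2$. Integrate this over an interval of length $\kappa$ on the side where $Y$ is larger.

**Step 4: Locating the growth rate.** Let $\chi_0$ be critical and admissible with $g_{\chi_0}\ge g_\rho$, and let $\phi_0=\chi_0t^\kappa$ be rising. We show that, after a reduction, the next critical weight $\chi_1$ exists and is admissible, and $\phi_1=\chi_1t^{-\kappa}$ is rising.

Suppose first that $\chi_1$ exists but is not admissible. Use the quantities belonging to $\phi_0$, and put $X=V/\Theta^2$ and $\gamma_*=\gamma(\vartheta_*,\chi_0)$. Some high primary $\vartheta$ satisfies
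$$\vartheta/\gamma(\vartheta,\chi_1)^3\le\rho\le\varepsilon\vartheta/\gamma(\vartheta,\chi_0)^3.$$
The triangle inequality gives $\gamma(\vartheta,\chi_1)\le Ca_+$, so $\vartheta_*\le Ca_+^3\rho$. Since $V\ge KE^2$ and $\gamma_*^3\rho\le\varepsilon\vartheta_*$, we get
$$X\ge ca_+^{-6},\qquad 1\le\gamma_*\le C\varepsilon^{1/3}a_+.$$
By (5.11) and (5.12), $|\zeta'|^2\ge c\min(a_+V,\Theta^2)$. By (5.6) and (5.10), $|\zeta'|\ge c\gamma_*V/(\varepsilon\Theta)$. Therefore
$$X'\ge c\min(a_+X,1)+c(\gamma_*X/\varepsilon)^2-C\gamma_*X\ge c\min(a_+X,1)+cX^2.$$
The function $a_+$ is large and varies by a factor of at most $C$ on unit intervals. The first term thus raises $X$ to a positive constant within unit time. The second then causes blow-up in bounded time. Hence the interval has bounded length, and we discard it.

If $\chi_1$ does not exist, then (5.12) with $a_+=\infty$ excludes regular times. The same computation gives $X'\ge c(1+X^2)$, with the same conclusion.

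Suppose now that $\chi_1$ is admissible and $\phi_1$ is falling. Put $G=g_{\chi_1}-g_{\chi_0}$ and $q=\phi_1/\phi_0$, and let the subscripts $0,1$ refer to the two weights. Then $0<(\log q)'\le G$, and $Z_0$ and $qZ_1$ agree up to a factor $CG^2$. For $s_2\ge s_1+1$ away from the ends, (5.14) gives
$$Y_0(s_2)\le CG(s_2)^2q(s_2+\kappa)Y_1(s_2-\kappa),\qquad Y_1(s_1)\le CG(s_1)^2\frac{Y_0(s_1+\kappa)}{q(s_1-\kappa)}.$$
Multiplying these and using (5.13), we find
$$1.5\int_{s_1+\kappa}^{s_2-\kappa}G\le\int_{s_1-\kappa}^{s_2+\kappa}G+4\log G(s_2)+C.$$
Either $G\ge\frac12$ is constant, or $G=k+\alpha e^s$ with $\alpha e^s\ge1/\varepsilon$. In both cases the right integral is at most $1.1$ times the left integral, which is at least $c(G(s_2)+s_2-s_1)$. So $s_2-s_1$ is bounded, and we again discard the interval.

The mirrored argument applies when $g_{\chi_0}\le g_\rho$ and $\chi_0t^{-\kappa}$ is falling. Starting at $\rho$ and moving through the finitely many critical weights, we thus find an admissible critical $\chi$ for which $\chi t^{-\kappa}$ is rising and $\chi t^\kappa$ is falling.

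**Step 5: Finite length.** Take $\phi=\chi$ and put
$$R(s)=\max_uZ(u)e^{-\kappa|u-s|},\qquad h=e^{-d/4},$$
where $u$ and $d$ refer to the present interval. We keep these functions during later reductions. Then $Z\le R$ and $|R'|\le\kappa R$. Applying (5.14) to the two test weights, for $u\le s$ and $u\ge s$ respectively, gives
$$R(s)\le C\max_{|u-s|\le\kappa}Z(u). \tag{5.15}$$

For low modes, and for $\sigma$ in the class of $\ell$, there are constants $\Delta_\sigma$ with
$$|\omega_i'|+|\omega_i''|\le CRh,\qquad|\ell_\sigma-\ell-\Delta_\sigma|+|\ell_\sigma'-\ell'|\le CR^2h.$$
If $\chi=\rho$, then $E=1$ and this follows from Lemma 5.1. Otherwise $|(\log E)'|\ge\frac12$, so $E\le Rh$ and we take $\Delta_\sigma=0$.

Call a mode *resonant* if $\chi$ is a multiple of $e^{\lambda t}$ with $\lambda$ in the cluster of $\mu_i$. Resonant modes satisfy $|a_i|=|a_i'|\le h$, and all others satisfy $|a_i|\ge\frac14$. Let $\mathcal D$ consist of $0$ and the $\Delta_\sigma$. From (5.7), (5.8), (5.10) and (5.11), with $F=CR^2h$,
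$$V'\ge\tfrac12|\zeta'|^2-F,\qquad\operatorname{dist}(V,\mathcal D)\le2|\zeta'|^2+F.$$
After trimming we also have $|V|\le CR^2$. Otherwise (5.10) would give $V'\ge cV^2/R^2$, and hence blow-up, forwards or backwards, within unit time.

On each half of the interval, $F$ is monotone with $|F'|\ge F/5$. Put $\widetilde V=V\pm10F$, with the sign that makes $\pm F$ increase. Then
$$\widetilde V'\ge\tfrac12|\zeta'|^2+F,\qquad r^2:=\operatorname{dist}(\widetilde V,\mathcal D)\le11\widetilde V'.$$
Since $\widetilde V$ increases, $r$ is monotone on each of boundedly many subintervals. There $2r|r'|=\widetilde V'$, which gives $|r'|\ge r/22$ and $|r'|\ge|\zeta'|/10$. Hence $r/R$ is monotone and $|(r/R)'|\ge|\zeta'|/(20R)$. As $r\le CR$, the integral $\int|\zeta'|/R$ is bounded.

Choose $\varepsilon_3$ small relative to $\varepsilon_1\varepsilon_2$. After a reduction, $\int|\zeta'|/R\le\varepsilon_3$ and $h\le\varepsilon_3$. Put $\iota=1$ if $\chi=\rho$ and $\iota=0$ otherwise. After trimming, (5.15) gives $R\le C(|\zeta|+\iota+\varepsilon_3R)$, so $R\le C(|\zeta|+\iota)$. If $w$ is any value of $\zeta$ on the interval, it follows that
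$$\int|\zeta'|\le C\varepsilon_3(|w|+\iota).$$
If $\iota=1$ and $|w|\le\varepsilon_2/2$, then $|\xi|\le\varepsilon_2\rho$. Otherwise $w\ne0$, $R\le C|w|/\varepsilon_2$ and $\int|\zeta'|\le\varepsilon_1|w|$. This is (5.2) if $\chi$ is a multiple of a basic monomial.

If it is not, no mode is resonant and every low mode has $|\omega_i|\le CRh$. By (5.7) and (5.11), $|\zeta|\le4|\zeta'|+CRh$, so $|\zeta'|\ge|w|/10$ throughout. The interval then has bounded length and is discarded. This proves the Claim and the proposition. $\square$

## 6. The number of switchings and the role of reciprocity

**Proposition 6.1.** *Suppose that all compartments but one, say $a$, are passive. Then $n$ switchings suffice in Theorem 3.1. If $(A,e_a)$ is controllable and $\mathbb U_a$ is not a point, then $n-1$ do not.*

*Proof.* Symmetrize $A$ and let $\mathcal K=\operatorname{span}\{A^ke_a:k\ge0\}$. In the first step of the proof of Theorem 3.1 we have $\eta\in\mathcal K$, so the adjoint stays in $\mathcal K$. In the Lanczos basis starting with $e_a$, the time-reversed adjoint solves a piecewise constant tridiagonal linear system with positive sub- and superdiagonal.

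The first coordinate of a nonzero solution of such a system has at most $n-1$ zeros [6, Thms. 5 and 6]. Hence the initial arc adds one switching to at most $n-1$ others.

In the controllable case, linearization at a constant interior control shows that the reachable set has interior points. Controls with at most $n-1$ switchings reach only a null set. $\square$

Our lower bounds use Proposition 2.2. Every control that reaches a maximizer of $\eta^\top z(T)$ must switch whenever an actuated coordinate of the adjoint changes sign.

**Proposition 6.2.** *For every $m\ge1$ there is a connected network with $3m+1$ compartments, $m$ with $\mathbb U_i=\{-1,1\}$ and the rest passive, in which some state reachable at time $1$ requires at least $2^{m-1}$ switchings.*

*Proof.* We adapt the sawtooth construction of [14]. Consider cascades on $[0,1]$,
$$\dot p_k=d_kp_k+\beta_k|p_k|+\sum_{j<k}b_{kj}p_j,\qquad b_{kj}\ge0,\quad\beta_k\in\{0,1\}.$$
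Start with $p_1=-1$ and $p_2=1-2t$. Given a nonnegative combination $g$ of existing variables, append
$$\dot r=K(g-r)+|r|,\qquad\dot r_0=K(g-r_0),\qquad\dot r_1=K_1(r_1+Kr_0),$$
with $r(0)=g(0)$, $r_0(0)=g(0)-|g(0)|/K$ and $r_1(1)=-Kr_0(1)$.

As $K\to\infty$, we have $r\to g$ and $K(r-r_0)\to|g|$ uniformly. For fixed $K$, we have $r_1\to-Kr_0$ uniformly as $K_1\to\infty$. So the nonnegative combination $2Kr+2r_1+p_1$ approximates $2|g|-1$.

Perform this step $m-1$ times, starting from $g=p_2$, and append one more variable $r$. The cascade has $3m$ variables, $m$ of them actuated. The last has at least $2^{m-1}$ sign changes, and these persist under small perturbations.

Now add the terms $\sum_{j>k}\varepsilon^{2(j-k)}b_{jk}p_j$ with $\varepsilon$ small. In the variables $\varepsilon^ke^{-\mu t}p_k$, the matrix is symmetric and Metzler, and it has negative row sums for large $\mu$. Use its off-diagonal entries as conductivities between compartments of unit capacity. Use the negated row sums as conductivities to one further compartment of capacity $c_0$. As $c_0\to\infty$, the time-reversed equations (2.4) for the first $3m$ compartments converge to the system just constructed. $\square$

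Nonreciprocal matrices arise, for example, when heat is carried around a loop by a circulating fluid.

**Theorem 6.3.** *For an irreducible Metzler matrix $A$, the following are equivalent.*

*(i) $A$ is reciprocal.*

*(ii) For every box there is $N$ such that, for all $z_0$ and $T$, every state of (2.3) reachable at time $T$ is reachable at that time by a bang-bang control with at most $N$ switchings.*

*If (i) fails, the required number grows at least linearly in $T$ for some box with a single nondegenerate side.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Let $A$ be nonreciprocal. We first find a real diagonal $D$ for which $A+D$ has a nonreal eigenvalue.

By Kolmogorov's criterion [4, Sec. 1.5], an irreducible Metzler matrix is reciprocal if the products of its entries around every cycle agree in both directions. Take a shortest cycle $1,\dots,k$ for which they differ, oriented so that its forward product is positive. It has no chord. Indeed, a chord would close a shorter cycle with positive product and would therefore be present in both directions. The identities for the two shorter cycles would then give the identity for the original one.

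Consider the principal block on this cycle, with freely chosen diagonal. Let $J$ be its tridiagonal block on $2,\dots,k-1$. After subtracting $\lambda I$ from the cycle block, let $G(\lambda)$ be the Schur complement onto $\{1,k\}$. With $w=(-1)^k/\det J$,
$$G_{1k}(0)=A_{1k}+wA_{12}\cdots A_{k-1,k},\qquad G_{k1}(0)=A_{k1}+wA_{21}\cdots A_{k,k-1}.$$
These affine functions of $w$ are linearly independent, so we can choose the diagonal of $J$ to make their product negative.

For $\lambda=\mathrm i\delta$ with small $\delta>0$, the continued fraction expansions show that $G_{11}$ and $G_{kk}$ have negative imaginary parts $b_1,b_2=O(\delta)$. Their real parts $a_1,a_2$ are free. The equation $\det G=0$ prescribes a negative value for $a_1a_2$ and a real value for $a_1b_2+a_2b_1$. It is solvable because $b_1b_2>0$. The resulting nonreal eigenvalue persists in $A+D$ if the remaining diagonal entries are sufficiently negative.

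Perturb $D$ so that the eigenvalue sums $\lambda_i+\lambda_j$, $i\le j$, are distinct. This is possible because failure is a polynomial condition on $D$, and it does not occur for suitable large $D$. Then some nonreal pair $\mu\pm\mathrm i\omega$, $\omega>0$, is simple and alone on its vertical line. Put $B=(A+D)^\top-\mu I$, and choose a coordinate $a$ that does not vanish identically on the centre plane of $B$. Consider
$$\dot p=Bp+\varepsilon|p_a|e_a.$$

For small $\gamma>0$, and then small $\varepsilon$, the Lyapunov–Perron map is a contraction in the norm $\sup_{\mathbb R}e^{-\gamma|t|}|p(t)|$. It gives a unique solution of finite norm for each centre component $p^c(0)$, and the hyperbolic component satisfies $|p^h(0)|\le C\varepsilon|p^c(0)|$. By translation invariance, this inequality holds at all times.

Hence a nonzero such solution has $p^c$ rotating with angular velocity at least $\omega/2$ in suitable linear coordinates, and $p_a$ changes sign at a positive rate. Finally, $e^{\mu t}p$ is a time-reversed adjoint for the box with $v_i=D_{ii}$ for $i\ne a$ and $|v_a-D_{aa}|\le\varepsilon$. Proposition 2.2 completes the proof. $\square$

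## 7. Conclusion and Outlook

In heat exchanger networks with constant material parameters, independent on/off actuators reach every state that their convexification reaches. The number of switchings needed is bounded by a function of the number of compartments alone. Reachability and energy-optimal control thereby reduce to finitely many problems in $N(n)$ real variables.

Our upper bound comes from repeated Ramsey-type selection and is far larger than the exponential lower bound. We have not determined the true growth of $N(n)$. Further questions concern temperature-dependent heat capacities, for which the adjoint equation no longer decouples from the state.
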